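\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unitary-Group Invariant Kernels and Margins\\ from a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel classifier can be made invariant to a group by training it on all transformed samples, or on one average per orbit. The Generalization theorem of Pal and Savvides says that, for a unitary kernel, the second procedure also solves the max-margin problem of the first. In this paper we give a short, self-contained proof. The usual route constructs an averaging operator on the feature space and verifies that it is an orthogonal projection. We start instead from the orthogonal projection onto the span of the orbit means, and evaluate it by one change of variable in a scalar integral. The full theorem and its converse follow, with no group action on the feature space, no duality and no uniqueness argument. The same projection gives, in one line, their formula for the invariant kernel in terms of transformed unlabelled data.
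\end{abstract}

\section{Introduction}

Labels are often unaffected by a group $\G$ of transformations of the input. Adding every transformed sample to the training set is expensive, and one would prefer to replace each orbit by its mean in the reproducing kernel Hilbert space (RKHS). The Generalization theorem of \citet[Theorem 2.6]{PS} states that this still produces a max-margin separator of the fully augmented data. We take it as the main theorem of that paper: the later version \citep{PKAS} restates it and singles it out as the main theoretical contribution. We also prove the other two theorems that \citet{PS} give on invariant kernels, namely covariance in the RKHS (their Theorem 2.5) and the formula for unlabelled templates (their Theorem 3.1). Their results on pooled features are a separate subject and are not treated here.

\textbf{Prior Art: The Averaging Operator.} \citet{PS} prove four lemmas about the operator $\Psi=\int_\G g\,dg$ and carry them to the RKHS by constructing a unitary action there. Their proof of the Generalization theorem equates the two margins of an invariant separator. It does not compare that separator with non-invariant ones, which the max-margin assertion requires. \citet[Lemma 3]{E} shows, under a weaker symmetry assumption on the kernel, that averaging is an orthogonal projection of the RKHS. He checks that it is well defined, self-adjoint, bounded and idempotent. \citet[Proposition 1]{BCB} treat finite groups in a similar way.

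\textbf{Prior Art: Augmentation and Margins.} For finite groups and linear classifiers, \citet{CZ} obtain the equality of the averaged and augmented max-margin solutions, again with averaging shown to be idempotent and self-adjoint. \citet{LKZL} relate augmentation to the averaged kernel through the SVM dual, and \citet{Li} prove the analogue for kernel regression. Another familiar argument deduces invariance of the augmented solution from its uniqueness, once the group is known to act unitarily on the RKHS.

\textbf{Prior Art: Ideas Used Here.} Orbit means in feature space, and the change of variable that reduces a double group integral to a single one, come from \citet{HB}; see also \citet{Raj}. This is the work closest to our Lemma~\ref{lem}. Shortening a weight vector by projecting it is the device behind the representer theorem \citep{SHS}. Our comparison of a worst score with a mean score is the hard-margin form of the use of Jensen's inequality by \citet{Dao}. We claim only the arrangement of these ideas into a proof that bypasses the study of the averaging operator.

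\textbf{Motivating Problems.} A proof of the Generalization theorem has to deal with two points.

\textit{\textbf{Problem 1: (Scores along an orbit)} A separator learnt from orbit means must give each transformed sample the same score as the mean of its orbit.}

\textit{\textbf{Problem 2: (Non-invariant competitors)} No other separator, invariant or not, may have a larger margin on the augmented data.}

Both are settled by one geometric fact: \textit{the mean of an orbit is also the orthogonal projection of each of its points onto the span of all the means.}

\textbf{Contributions.} The theorem is elementary, and the simplification consists of steps that are no longer needed.
\begin{enumerate}
\item We define a projection first and then compute its values. It is linear, contractive, self-adjoint and idempotent from the outset, so none of these properties has to be derived from the group.
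\item The group law is used once, in the substitution $g\mapsto hg$. There is no representation on the RKHS, operator-valued integral, exchange of integrals or inversion of the Haar measure.
\item One chain of margins gives the theorem and its converse, with or without a bias. It uses no dual problem, and neither existence nor uniqueness of an optimum.
\end{enumerate}

\textbf{Organization.} Section~\ref{sec:known} presents the projection and the Generalization theorem. Section~\ref{sec:templates} treats unlabelled templates. Proofs are in the supplementary material, where Sections~\ref{pf:lem} and~\ref{pf:main} form the entire proof of the main theorem.

\section{Invariance by Projection: When $\G$ can be applied to every sample}\label{sec:known}

\textbf{Premise:} Let $\G$ be a group of unitary transformations of $\R^d$. As in \citet{PS}, it carries a Haar measure $dg$ of total mass one. We use only that $dg$ is a left-invariant probability measure. Let $k(x,z)=\ip{\phi(x)}{\phi(z)}$ be a real kernel with RKHS $\Hs$, so that the vectors $\phi(x)$ span a dense subspace of $\Hs$. For the group integrals to make sense, the functions $g\mapsto k(gx,z)$ are taken to be measurable. The labelled data are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $i=1,\dots,N$.

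\begin{definition}[\textit{Unitary Kernel}]
The kernel $k$ is unitary if $k(gx,gz)=k(x,z)$ for all $g\in\G$ and $x,z\in\R^d$.
\end{definition}

\begin{definition}[\textit{Orbit Mean}]
For a unitary kernel, the orbit mean of $x$ is $m(x)=\int_\G\phi(gx)\,dg$. That is,\footnote{The integrand in \eqref{eq:mean} is measurable, being a pointwise limit of linear combinations of functions $g\mapsto k(gx,z)$. Its absolute value is at most $\|\omega\|\sqrt{k(x,x)}$. The right side is thus a bounded linear functional of $\omega$, and the Riesz representation theorem supplies $m(x)$.}
\begin{equation}\label{eq:mean}
\ip{\omega}{m(x)}=\int_\G\ip{\omega}{\phi(gx)}\,dg\qquad\text{for all }\omega\in\Hs.
\end{equation}
\end{definition}

Let $S$ be the closed linear span of $\{m(x)\mid x\in\R^d\}$, and let $P$ be the orthogonal projection of $\Hs$ onto $S$.

\begin{lemma}\label{lem}
(Orbits Project to Their Means) If $k$ is unitary, then $P\phi(hx)=m(x)$ for all $h\in\G$ and $x\in\R^d$.
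\end{lemma}

The averaging operator $\Psi_\Hs$ is the bounded linear map that sends each $\phi(x)$ to $\int_\G\phi(gx)\,dg$. By density there is at most one such map. Lemma~\ref{lem} exhibits one, so
\begin{equation}\label{eq:psi}
\Psi_\Hs=P.
\end{equation}

\subsection{The Group Action in the RKHS Yields the Same Operator}

\citet{PS} write $\Psi_\Hs$ as an integral of operators $g_\Hs$. Their covariance theorem gives this notation its meaning.

\begin{theorem}\label{thm:cov}
(Covariance) If $k$ is unitary, then each map $\phi(x)\mapsto\phi(gx)$ extends uniquely to a unitary operator $g_\Hs$ on $\Hs$, and these operators form a group. Moreover, $\int_\G g_\Hs\,dg=P$, the integral being taken weakly as in \eqref{eq:mean}.
\end{theorem}

The first assertion is a classical property of kernels \citep[Appendix C]{BHV}. We include its standard proof and claim no improvement on it. The proofs of Theorems~\ref{thm:main} and~\ref{thm:temp} do not use it.

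\subsection{Invariant Non-linear SVM: Two Datasets with the Same Solutions}

For $\omega\in\Hs$ and $b\in\R$, the worst signed scores on the \textit{averaged} data $\{(\Psi_\Hs\phi(x_i),y_i)\}$ and on the \textit{augmented} data $\{(\phi(gx_i),y_i)\}$ are
\[
\rho_\Psi(\omega,b)=\min_i\;y_i\big(\ip{\omega}{m(x_i)}+b\big),
\qquad
\rho_\G(\omega,b)=\inf_{i,\,g}\;y_i\big(\ip{\omega}{\phi(gx_i)}+b\big).
\]
For either dataset, $(\omega,b)$ is a \textit{perfect separator} if $\rho(\omega,b)>0$, and its margin is $\rho(\omega,b)/\|\omega\|$. As usual, a \textit{max-margin separator} is, up to a positive factor, a pair that minimizes $\|\omega\|$ subject to $\rho(\omega,b)\ge1$. For separators through the origin, fix $b=0$ throughout.

\begin{theorem}\label{thm:main}
(Generalization) Let $k$ be a unitary kernel.
\begin{enumerate}
\item[(a)] For every $\omega\in\Hs$ and $b\in\R$, we have $\rho_\Psi(\Psi_\Hs\omega,b)=\rho_\G(\Psi_\Hs\omega,b)$. Hence, if $(\Psi_\Hs\omega,b)$ perfectly separates the averaged data, it perfectly separates the augmented data with the same margin.
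\item[(b)] A pair $(\omega,b)$ is a max-margin separator of the averaged data if and only if it is a max-margin separator of the augmented data.
\end{enumerate}
\end{theorem}

Part (a) and the ``only if'' half of (b) make up the theorem of \citet{PS}. In (b), both optimizations range over all $\omega\in\Hs$, so Problem 2 is answered along with Problem 1. The group may be infinite and $\Hs$ may be infinite-dimensional.

\section{Invariance by Projection: When $\G$ is seen \textit{only} through templates}\label{sec:templates}

Let $T=(t_1,\dots,t_M)$ be unlabelled templates in $\R^d$. For $u\in\R^M$, write $\phi(T)u=\sum_j u_j\phi(t_j)$ and $\phi(gT)u=\sum_j u_j\phi(gt_j)$. Since $P$ is linear, any linear relation among feature vectors also holds among their orbit means. The invariant kernel can therefore be evaluated by transforming the templates alone.

\begin{theorem}\label{thm:temp}
(Invariant Kernel from Templates) Let $k$ be unitary, and put $k_\Psi(x,z)=\ip{\Psi_\Hs\phi(x)}{\Psi_\Hs\phi(z)}$. Then $k_\Psi$ is positive semi-definite, and $k_\Psi(gx,hz)=k_\Psi(x,z)$ for all $g,h\in\G$. If $\phi(x)=\phi(T)u_x$ and $\phi(z)=\phi(T)u_z$, then
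\[
k_\Psi(x,z)=\int_\G\ip{\phi(gT)u_x}{\phi(T)u_z}\,dg.
\]
\end{theorem}

This is Theorem 3.1 of \citet{PS}, under the same hypotheses.

\section{Conclusion}

For a unitary kernel, an orbit mean is both an average and a projection of its orbit. Because it is an average, every separator of the orbits separates the means with at least the same margin. Because it is a projection, every separator of the means projects to a separator of the orbits with at least the same margin. The Generalization theorem rests on these two observations.

\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem}}\label{pf:lem}
\begin{proof}
For any $z$, unitarity of $k$ and left invariance of $dg$ give
\[
\ip{m(z)}{\phi(hx)}=\int_\G k(gz,hx)\,dg=\int_\G k(h^{-1}gz,x)\,dg=\int_\G k(gz,x)\,dg.
\]
The left side is thus independent of $h$, so it equals its own mean over $h$, which is $\ip{m(z)}{m(x)}$ by \eqref{eq:mean}. Hence $\phi(hx)-m(x)$ is orthogonal to $S$. Since $m(x)\in S$, this says that $P\phi(hx)=m(x)$.
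\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}
\begin{proof}
For any finite linear combination,
\[
\Big\|\sum_j a_j\phi(gz_j)\Big\|^2=\sum_{j,l}a_ja_l\,k(z_j,z_l)=\Big\|\sum_j a_j\phi(z_j)\Big\|^2.
\]
So $\sum_j a_j\phi(z_j)\mapsto\sum_j a_j\phi(gz_j)$ is a well-defined linear isometry on a dense subspace, and it extends uniquely to an isometry $g_\Hs$ of $\Hs$. With $e$ the identity of $\G$, the relations $(gh)_\Hs=g_\Hs h_\Hs$ and $e_\Hs=I$ hold on each $\phi(x)$, hence everywhere. The operators $g_\Hs$ therefore form a group and, being invertible isometries, are unitary.

Finally, $\int_\G\ip{g_\Hs\omega}{v}\,dg=\ip{P\omega}{v}$ holds for $\omega=\phi(x)$ and all $v\in\Hs$ by Lemma~\ref{lem}. It extends to all $\omega$ by linearity and bounded convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
By Lemma~\ref{lem}, for every $\omega$, $g$ and $i$,
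\[
\ip{P\omega}{\phi(gx_i)}=\ip{\omega}{m(x_i)}=\ip{P\omega}{m(x_i)}.
\]
This gives the two equalities in the chain
\begin{equation}\label{eq:chain}
\rho_\G(\omega,b)\;\le\;\rho_\Psi(\omega,b)\;=\;\rho_\Psi(P\omega,b)\;=\;\rho_\G(P\omega,b).
\end{equation}
The inequality follows from \eqref{eq:mean}, since an infimum is at most a mean. In view of \eqref{eq:psi}, the last equality is (a).

In each of the two max-margin problems, replacing $\omega$ by $P\omega$ preserves the constraint $\rho\ge1$ by \eqref{eq:chain}, and it strictly decreases the norm unless $\omega\in S$. So neither set of minimizers changes when we require $\omega\in S$. For $\omega\in S$ we have $\rho_\Psi(\omega,b)=\rho_\G(\omega,b)$ by (a), so the two restricted problems are identical. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:temp}}
\begin{proof}
By Lemma~\ref{lem} and \eqref{eq:psi}, $k_\Psi(gx,hz)=\ip{m(x)}{m(z)}$ for all $g,h\in\G$. This gives invariance and positive semi-definiteness. For the formula,
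\[
k_\Psi(x,z)=\ip{P\phi(T)u_x}{\phi(z)}=\sum_j(u_x)_j\ip{m(t_j)}{\phi(z)}=\int_\G\ip{\phi(gT)u_x}{\phi(T)u_z}\,dg.\qedhere
\]
\end{proof}

\end{document}
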